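# On the Density of the Biggest Dirichlet Jumps

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We give a short proof of Watterson's formula for the joint density of the $i$ biggest jumps of a Dirichlet process, which is the main theorem of Hjort and Ongaro (2003). It covers every $i\ge1$, every strength parameter $a>0$ and every non-atomic base distribution on a standard Borel space, and hence also the ranked stick-breaking weights. The proof starts from Ferguson's definition and studies a single observation from the process. It needs no Gamma or Poisson process, no finite approximation and no inclusion–exclusion.

KEY WORDS: *Dickman density, Dirichlet process, jump sizes, Poisson–Dirichlet distribution, size-biased sampling.*

## 1. Introduction and summary

The ranked jumps of Ferguson's (1973) Dirichlet process, with a non-atomic base distribution, follow the Poisson–Dirichlet law of Kingman (1975). This law also describes large prime factors, long cycles of permutations and allele frequencies. The joint density of its first $i$ coordinates goes back to Billingsley (1972) for strength parameter $a=1$, and to Watterson (1976) for all $a>0$. It is Theorem 3.1 of Hjort and Ongaro (2003), their principal result on jump sizes, and it is the subject of this paper.

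Earlier proofs follow three main routes. Hjort and Ongaro, like Watterson, pass to the limit from finite symmetric Dirichlet distributions. A second route uses the Poisson process formed by the jumps of a Gamma process; see Perman (1993), Pitman and Yor (1997), Arratia, Barbour and Tavaré (1999) and Holst (2002). A third applies inclusion–exclusion to the correlation functions of the jumps; see Griffiths (1988), Handa (2009) and Sections 5–6 of Hjort and Ongaro.

We draw one observation from the process and ask two questions about the atom it hits. Are this atom and all the others below a given level? Is this atom the biggest? The first question identifies the special function in the formula, together with its constant. The second gives a rule for removing the biggest jump, and the formula follows by induction.

These ideas have precedents. The description of one observation is Ferguson's posterior theorem, in the form used by Sethuraman (1994), Dello Schiavo and Lytvynov (2017) and Last (2018). Its consequence for size-biased deletion goes back to McCloskey (1965) and Hoppe (1986). The closest earlier argument is that of Pitman and Yor (1997, Propositions 19–20), who use a size-biased pick to relate the density of the biggest jump to its distribution function. We apply that idea to the whole ranked sequence. Our contribution is to arrange these ingredients into a complete proof from the definition, which dispenses with the machinery of all three routes.

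Section 2 proves the one fact about the Dirichlet process that we need. Section 3 derives the density. Section 4 translates the result to stick-breaking weights and compares the proof with earlier ones.

## 2. The Dirichlet process and one observation from it

This section fixes notation and represents the process jointly with an observation. We use the elementary fact that independent gamma variables with a common scale, divided by their sum, form a Dirichlet vector independent of that sum.

*2.1. Definition and notation.* Let $a>0$, and let $P_0$ be a non-atomic probability distribution on a standard Borel space, which we may identify with $[0,1]$. A random probability measure $P$ is a Dirichlet process with parameter $aP_0$ when

$$
\big(P(A_1),\ldots,P(A_k)\big)\sim\mathrm{Dir}\big(aP_0(A_1),\ldots,aP_0(A_k)\big)
$$

for each finite measurable partition. Coordinates with parameter zero vanish.

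Let $J=(\beta_{(1)},\beta_{(2)},\ldots)$ list the masses of the atoms of $P$, its *jumps*, in non-increasing order, padded with zeros if necessary. We do not assume that $P$ is discrete or that its jumps are distinct.

These quantities are measurable. Indeed, $P\{x\}$ is jointly measurable in $(P,x)$, as the limit of the masses of the dyadic intervals containing $x$. The number of jumps exceeding $t>0$ is then the $P$-integral of $1/P\{x\}$ over $\{x\colon P\{x\}>t\}$.

*2.2. Representation with one observation.* Write $\delta(x)$ for the unit mass at $x$, and $=_d$ for equality in distribution.

LEMMA 2.1. *Given $P$, let $X$ have distribution $P$. Let $B\sim\mathrm{Beta}(1,a)$, $\xi\sim P_0$ and $P$ be independent. Then*

$$
(P,X)=_d(P^*,\xi),\quad\text{where } P^*=B\,\delta(\xi)+(1-B)P. \tag{2.1}
$$

PROOF. Fix a partition $A_1,\ldots,A_k$. Put $\alpha_l=aP_0(A_l)$ and $D=(P(A_1),\ldots,P(A_k))$, and let $e_l$ be the $l$th unit vector. As the partition varies, the events determined by $D$ and by the cell containing $X$ form a generating algebra. It therefore suffices to show that

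$$
\mathrm E\{D_l\,\psi(D)\}=(\alpha_l/a)\,\mathrm E\,\psi\big(Be_l+(1-B)D\big)
$$

for each $l$ and each bounded measurable $\psi$. Cells with $\alpha_l=0$ may be discarded.

Write $D=G/S$, where the $G_j\sim\mathrm{Gam}(\alpha_j,1)$ are independent with sum $S$. Then $S$ has mean $a$ and is independent of $D$. Let $Z$ be a unit exponential variable independent of $G$. Multiplying the density of $G_l$ by its argument gives $\alpha_l$ times the density of $G_l+Z$. Hence

$$
a\,\mathrm E\{D_l\,\psi(D)\}=\mathrm E\{G_l\,\psi(G/S)\}=\alpha_l\,\mathrm E\,\psi\Big(\frac{G+Ze_l}{S+Z}\Big).
$$

The last fraction equals $Be_l+(1-B)D$ with $B=Z/(S+Z)$, which is $\mathrm{Beta}(1,a)$ and independent of $D$. ■

Since $P$ has at most countably many atoms and $P_0$ has none, $P\{\xi\}=0$ almost surely. So *the jump of $P^*$ at $\xi$ is $B$, and its other jumps, in ranked order, are $(1-B)J$.* In particular,

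$$
\beta_{(1)}=_d\max\{B,(1-B)\beta_{(1)}\}, \tag{2.2}
$$

and $\beta_{(1)}>0$ almost surely.

## 3. The distribution of the biggest jumps

We first find the distribution function of the biggest jump, and then the joint density. Let $\gamma=-\Gamma'(1)$ be Euler's constant, and let $g_a$ be the continuous probability density on $(0,\infty)$ with

$$
\int_0^\infty e^{-ux}g_a(x)\,\mathrm dx=e^{-aT(u)},\qquad T(u)=\int_0^u\frac{1-e^{-v}}{v}\,\mathrm dv. \tag{3.1}
$$

The next proof also shows that such a density exists.

*3.1. The biggest jump.* Equation (2.2) is enough to identify the law of $\beta_{(1)}$.

LEMMA 3.1. *For $x>0$, the function $f(x)=x^{a-1}\Pr\{x\beta_{(1)}<1\}$ equals $\Gamma(a)e^{a\gamma}g_a(x)$.*

PROOF. The variable $Y=x(1-B)$ has density $ay^{a-1}/x^a$ on $(0,x)$. By (2.2), $\Pr\{x\beta_{(1)}<1\}=\Pr\{Y>x-1,\ Y\beta_{(1)}<1\}$, that is,

$$
xf(x)=a\int_{\max(x-1,0)}^{x}f(y)\,\mathrm dy. \tag{3.2}
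$$

In particular $f$ is continuous. Since $0\le f(x)\le x^{a-1}$, its Laplace transform $L(u)$ is finite and differentiable for $u>0$. Transforming (3.2) gives

$$
-L'(u)=a\int_0^\infty f(y)\int_y^{y+1}e^{-ux}\,\mathrm dx\,\mathrm dy=aT'(u)L(u).
$$

Thus $L(u)e^{aT(u)}$ is constant. As $u\to\infty$, monotone convergence and integration by parts give, respectively,

$$
\begin{aligned}
u^aL(u)&=\int_0^\infty e^{-s}s^{a-1}\Pr\{s\beta_{(1)}<u\}\,\mathrm ds\to\Gamma(a),\\
T(u)-\log u&=-e^{-u}\log u-\int_0^u e^{-v}\log v\,\mathrm dv\to\gamma .
\end{aligned}
$$

The constant is therefore $\Gamma(a)e^{a\gamma}$, and uniqueness of Laplace transforms finishes the proof. ■

*3.2. The joint density.* We now consider the event that the observation hits the biggest jump. Let

$$
\Delta_i=\{(b_1,\ldots,b_i)\colon b_1>\cdots>b_i>0,\ b_1+\cdots+b_i<1\}.
$$

THEOREM 3.1. *Let $P$ be a Dirichlet process with parameter $aP_0$, where $a>0$ and $P_0$ is a non-atomic distribution on a standard Borel space. For every $i\ge1$, the vector $(\beta_{(1)},\ldots,\beta_{(i)})$ has density*

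$$
\kappa_i(b_1,\ldots,b_i)=a^i\,\Gamma(a)e^{a\gamma}\,b_1^{-1}\cdots b_{i-1}^{-1}\,b_i^{a-2}\,g_a\Big(\frac{1-b_1-\cdots-b_i}{b_i}\Big) \tag{3.3}
$$

*on $\Delta_i$, and zero elsewhere.*

PROOF. Let $N$ be the number of jumps equal to $\beta_{(1)}$. Given $P$, the event $P\{X\}=\beta_{(1)}$ has probability $N\beta_{(1)}>0$. So for measurable $\phi\ge0$,

$$
\mathrm E\,\phi(J)=\mathrm E\Big[\frac{\phi(J)}{N\beta_{(1)}}\,I\big\{P\{X\}=\beta_{(1)}\big\}\Big].
$$

By Lemma 2.1 we may evaluate the right side with $(P^*,\xi)$ in place of $(P,X)$. The event then becomes $B\ge(1-B)\beta_{(1)}$. Equality has probability zero, because $B$ has a density and is independent of $P$. Under strict inequality, $P^*$ has a single biggest jump, of size $B$, and its ranked sequence is $(B,(1-B)J)$. Integrating over $B$ gives

$$
\mathrm E\,\phi(J)=\int_0^1\frac{a(1-b)^{a-1}}{b}\,\mathrm E\Big[\phi\big(b,(1-b)J\big)\,I\{(1-b)\beta_{(1)}<b\}\Big]\,\mathrm db. \tag{3.4}
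$$

Taking $\phi$ to depend on the first coordinate only, we see that $\beta_{(1)}$ has density

$$
\frac{a(1-b)^{a-1}}{b}\Pr\{(1-b)\beta_{(1)}<b\}=a\,b^{a-2}f\Big(\frac{1-b}{b}\Big)
$$

on $(0,1)$. By Lemma 3.1 this is (3.3) for $i=1$.

Suppose that (3.3) holds for $i$. Fix $b_1\in(0,1)$ and put $r=1-b_1$. At $(b_2,\ldots,b_{i+1})\in r\Delta_i$, the vector $r(\beta_{(1)},\ldots,\beta_{(i)})$ has density

$$
r^{-i}\kappa_i\Big(\frac{b_2}{r},\ldots,\frac{b_{i+1}}{r}\Big)
=r^{1-a}\,\frac{a^i\,b_{i+1}^{a-1}}{b_2\cdots b_{i+1}}\,f\Big(\frac{r-b_2-\cdots-b_{i+1}}{b_{i+1}}\Big).
$$

By (3.4), the density of $(\beta_{(1)},\ldots,\beta_{(i+1)})$ is this expression multiplied by $a\,r^{a-1}b_1^{-1}I\{b_2<b_1\}$. The powers of $r$ cancel, and the restrictions on the variables describe $\Delta_{i+1}$. This is (3.3) for $i+1$. ■

## 4. Concluding remarks

The proof is complete. We end with comments on its scope and on its relation to earlier work.

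*4.1. Stick-breaking weights and general sample spaces.* Hjort and Ongaro leave the sample space unspecified. They identify the jumps with the weights $w_j=B_j\prod_{l<j}(1-B_l)$, where the $B_j$ are independent $\mathrm{Beta}(1,a)$ variables. Theorem 3.1 covers this formulation too, since Lemma 2.1 yields Sethuraman's representation by the usual iteration.

To see this, take $P_0$ uniform on $[0,1]$, and let $P$, the $B_j$ and locations $\xi_j\sim P_0$ all be independent. Applying (2.1) $n$ times gives

$$
P=_d\sum_{j=1}^n w_j\,\delta(\xi_j)+\Big\{\prod_{j=1}^n(1-B_j)\Big\}P.
$$

The product decreases in $n$ and has mean $\{a/(a+1)\}^n$, so it tends to zero almost surely. Hence $\sum_j w_j\delta(\xi_j)$ is a Dirichlet process on $[0,1]$. Its jumps are the $w_j$, as the $\xi_j$ are almost surely distinct. Thus (3.3) is the density of the $i$ biggest weights, a statement that does not involve the sample space.

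*4.2. Sources of the equations for the biggest jump.* For $a=1$, equation (2.2) appears in Penrose and Wade (2004). Equation (3.2) is classical for $g_a$; see Arratia (1998, Section 11). Solving such an equation by Laplace transform is the standard treatment of Dickman's function, as in Tenenbaum (1995, Chapter III.5). For the function $f$, equation (3.2) is a case of Handa (2009, Proposition 3.3). Handa first computes the Laplace transform from the correlation functions of all orders, and deduces the equation from it. Reading (3.2) directly off (2.2) makes that computation unnecessary.

*4.3. Comparison with earlier proofs.* The proof in Section 3 of Hjort and Ongaro requires convergence of the ranked weights of a finite approximation. It then finds the limiting density of the $i$ biggest gamma variables and the limiting conditional law of the sum of the others, and ends with a change of $i+1$ variables.

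The Poisson route is the shortest earlier one known to us, and it avoids these limits. It rests on the description of the Gamma process as the sum of the points of a Poisson process with intensity $ax^{-1}e^{-x}$. It must still find the law of the biggest points and of the sum of the rest, recognise the latter as a scaled and exponentially tilted version of $g_a$, and normalise by the total.

The correlation function route needs those functions in every order and an inclusion–exclusion expansion. The resulting series must then be identified with $g_a$.

None of these steps occurs above, and none is hidden in a citation. Beyond basic measure theory and calculus, Sections 2 and 3 use only elementary properties of finitely many gamma variables and uniqueness of Laplace transforms. The function $g_a$ is identified once, from the biggest jump alone, and the passage from $i$ to $i+1$ is a rescaling.
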